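\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prp}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The half-step boundary shift in tree structure algorithms]{The half-step boundary shift in tree structure algorithms for single-input control problems with state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tree structure algorithm enforces a state constraint by cutting the branches that violate it. We determine the resulting error for smooth finite horizon problems that are affine in a scalar control, discretized with a fixed set of equally spaced controls. Where optimal trajectories touch the boundary, we assume that it is smooth, that the two extreme controls cross it in opposite directions, and that the control sliding along it has a nonzero time derivative of some order between $1$ and $k-1$, with $k\ge3$. Near optimal final points on the boundary, the final cost must be constant along the control field. We prove that the tree computes the value of the continuous problem in a domain shrunk by half a step, up to $O(h^{1+1/k}+\eps/h)$. Here $h$ is the time step and $\eps$ is the local error of integration and pruning. If $\eps=O(h^{2+1/k})$, the leading error is $h/2$ times the least mass of a Lagrange multiplier, and cutting half a step outside the constraint gives order $1+1/k$, that is, $4/3$ for $k=3$. The exponent is sharp for every $k\ge3$. In an example on a disc, the remainder is given by the error term of the Gauss circle problem.
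\end{abstract}

\maketitle

\section{Introduction}

Consider the controlled system
\begin{equation}\label{dyn}
\begin{cases}
\dot y(t)=a(y(t))+u(t)\,b(y(t)), & 0\le t\le T,\\
y(0)=x\in\R^d,
\end{cases}
\end{equation}
where $u$ belongs to the set $\U$ of measurable functions with values in $[0,m]$, and $m$ is a positive integer. The state must remain in a closed set $K$. The cost is $J(u)=g(y(T))$, and its minimum under the constraint is the \emph{value} $v(x)$.

The Tree Structure Algorithm (TSA) of Alla, Falcone and Saluzzi \cite{AFS19} approximates $v(x)$ by applying the controls $0,1,\dots,m$ over time steps of length $h$, merging nearby nodes, and using dynamic programming on the resulting tree. In \cite{AFS20} the same authors treat state constraints by cutting the branches that leave $K$. We ask which continuous problem the surviving branches solve. With finitely many controls a branch cannot in general follow $\partial K$. It has to zigzag on one side of it, so the tree should see a smaller domain than the one it was given. We compute this domain and use it to correct the algorithm.

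The convergence theorem of \cite{AFS20} concerns the infinite horizon problem and gives no rate. Without constraints, first order estimates for the TSA are proved in \cite{SAF22} and high-order trees are introduced in \cite{AFSho}; see also \cite{AM26} for semi-Lagrangian schemes. With constraints, Baier, Chahma and Lempio \cite{BCL07} obtained order one for the set-valued Euler method. Dontchev and Hager \cite{DH01} and Bonnans and Festa \cite{BF17} obtained order one for direct discretizations under second order conditions. For finitely many controls, the sum-up rounding of Sager, Bock and Diehl \cite{SBD12} reproduces costs and constraints up to $O(h)$. Deshpande and How \cite{DH26} have recently bounded the cost of pruned trees for flat systems by the optimal cost under a safety margin. For a fixed finite control set and an active state constraint, we know of no earlier result that identifies the leading error or removes it.

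Shifts of the boundary are well known for discretely observed diffusions, from the work of Broadie, Glasserman and Kou \cite{BGK97} and Gobet and Menozzi \cite{GM10}. There the shift is a mean overshoot of size $\sqrt h$. We borrow their idea of correcting a scheme by moving the boundary. In our setting the mean comes from equidistribution modulo one, and it has to be controlled along all branches, since the minimization selects the most favourable one.

Let $K_s$ be the set $K$ shrunk by flowing for a time $s$ along $\pm b$, or enlarged if $s<0$, and let $v_s$ be the corresponding value. Under assumptions A1--A4 below (smoothness, transversality, a boundary of finite type $k\ge3$, and a condition at the final time), the value $V$ of a tree cut at $K_s$ with local error $\eps$ satisfies
\[
|V-v_{s+h/2}(x)|\le C\big(h^{1+1/k}+\eps/h\big).
\]
The usual choice $s=0$ therefore has order exactly one whenever all Lagrange multipliers are nonzero, however accurate the integrator. The choice $s=-h/2$ has order $1+1/k$ if $\eps=O(h^{2+1/k})$. We do not assume that the optimal trajectory is unique, that it has finitely many arcs, or that it satisfies a second order condition.

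The paper is organized as follows. Section 2 contains the assumptions, the definition of the tree and some stability estimates. In Section 3 we show that admissible branches stay on average at least half a step from the boundary. The main results, Theorems \ref{main} and \ref{first}, are proved in Section 4. Section 5 gives three explicit tests, which show that the exponent is sharp and that A3 and A4 cannot be dropped.

\section{The finite horizon problem with state constraints}

A system $\dot y=f_0+wf_1$ with discrete controls $w_0+j\Delta u$ takes the form \eqref{dyn} with $a=f_0+w_0f_1$ and $b=\Delta u\,f_1$. The case $m=1$ covers the relaxation of any system with two modes. Time dependence, a discount, and a running cost affine in $u$ are included by adding state variables.

Write $e^{\tau b}$ for the flow of $b$. For $s\ge0$ define the closed sets
\[
K_s=\{x: e^{\tau b}x\in K\ \text{for all }|\tau|\le s\},\qquad
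K_{-s}=\{x: e^{\tau b}x\in K\ \text{for some }|\tau|\le s\}.
\]
For $s\in\R$, let $v_s(x)$ be the minimum of $J$ over the trajectories from $x$ that stay in $K_s$. Thus $v_0=v$.

Fix $x_0\in\operatorname{int}K$ with $v(x_0)<\infty$. Let $\Gamma$ be the set of points of $\partial K$ visited by the optimal trajectories from $x_0$, and let $\Gamma_T$ consist of those visited at time $T$. The following \emph{assumptions} are in force in Sections 2--4.

\smallskip\noindent
\emph{A1.} The data $a,b,g$ are $C^\infty$ with compact support. (Only their values near the reachable set matter.)

\smallskip\noindent
\emph{A2.} Near each point of $\Gamma$ we have $K=\{\varphi\ge0\}$, where $\varphi$ is smooth and $\nabla\varphi\cdot a$ and $\nabla\varphi\cdot(a+mb)$ are nonzero with opposite signs.

\smallskip
By A2 the \emph{boundary control} $\alpha=-(\nabla\varphi\cdot a)/(\nabla\varphi\cdot b)$ lies in $(0,m)$, and the field $X=a+\alpha b$ is tangent to $\partial K$. We also regard $X$ as a derivation.

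\smallskip\noindent
\emph{A3.} There is an integer $k\ge3$ such that at each point of $\Gamma$ at least one of $X\alpha,\dots,X^{k-1}\alpha$ is nonzero.

\smallskip\noindent
\emph{A4.} $\nabla g\cdot b=0$ in a neighbourhood of $\Gamma_T$.

\begin{rmk}
Assumption A3 holds with $k=3$ if the boundary control has only nondegenerate critical points as a function of time. Assumption A4 holds if the optimal trajectories end in the interior, or if the only cost is a running cost independent of $u$. Away from $\Gamma$ the set $K$ is arbitrary.

For the Van der Pol test of \cite{AFS20}, the boundary control on a horizontal side is $x_1-0.15(1-x_1^2)x_2$ in the original units, with time derivative $x_2(1+0.3x_1x_2)$. The conditions in A2 and A3 hold on the open horizontal sides of that test. The condition in A2 fails on the vertical sides and at the corners.
\end{rmk}

\subsection{The tree structure for the constrained problem}
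Let $h=T/\overline N$, $t_n=nh$ and $U=\{0,\dots,m\}$. A \emph{grid control} is constant on each cell $[t_n,t_{n+1})$, with values in $U$.

An \emph{$(h,s,\eps)$-tree} with root $x$ is built from $\mathcal T^0=\{x\}$ as follows. For $\zeta\in\mathcal T^n$ and $u\in U$, consider the closed ball of radius $\eps$ around $e^{h(a+ub)}\zeta$. Either the pair $(\zeta,u)$ is cut, or it has one child, lying in this ball and in $K_s$. It may not be cut if the ball is contained in $K_s$. The children form $\mathcal T^{n+1}$. Dynamic programming on the tree returns
\[
V=\min\{g(\zeta):\zeta\in\mathcal T^{\overline N}\}.
\]
The TSA with a second order integrator and merging tolerance $\eps_{\mathcal T}$ is of this kind, with $\eps=\eps_{\mathcal T}+Ch^3$. If there is a running cost, one records the accumulated cost along each branch as an extra coordinate. Euler trees are discussed in Remark \ref{euler}.

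\subsection{Trajectories near an optimal one}
Put $\rho(x)=\sup\{s:x\in K_s\}$, so that $K_s=\{\rho\ge s\}$. Near a point of $\Gamma$ choose coordinates with $b=\partial_{x_1}$. Then $\partial K$ is a graph over the other variables, and $\rho$ is the signed distance from it in the direction $x_1$. Hence $\rho$ is smooth near $\Gamma$, and $\kappa=-\nabla\rho\cdot b$ equals $\pm1$ there. We extend $\alpha$ and $X$ off the boundary by $\alpha=\kappa\nabla\rho\cdot a$ and $X=a+\alpha b$. Near $\Gamma$ every trajectory satisfies
\begin{equation}\label{rho}
\frac d{dt}\rho(y)=\kappa\,(\alpha(y)-u).
\end{equation}

Fix an optimal trajectory $\bar y$ from $x_0$. Let $W\subset(0,T]$ be a small neighbourhood in $[0,T]$ of its contact times, made of finitely many disjoint closed intervals, which we call \emph{windows}. We take $T\in W$ only if $\bar y(T)\in\partial K$. There are $\delta_0,c_0>0$ such that the following hold for $|s|\le2\delta_0$ on the closed ball of radius $2\delta_0$ around $\bar y(t)$.
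\begin{itemize}
\item If $t\in W$, then $\rho$ is smooth, $\kappa$ depends only on the window, $c_0\le\alpha\le m-c_0$, and $\sum_{j=1}^{k-1}|X^j\alpha|\ge c_0$.
\item If $t$ is in the closure of $[0,T]\setminus W$, then $\rho\ge s+c_0$.
\item If $t=T\in W$, then $\nabla g\cdot b=0$.
\end{itemize}
A trajectory is called \emph{close} if $\|y-\bar y\|_\infty\le\delta_0$. From now on $h$, $|s|$ and $|x-x_0|$ are sufficiently small. Constants do not depend on these quantities or on the controls.

We use the transformation of Goh \cite{G66}. Set $\xi(t)=\int_0^tu$ and $y=e^{\xi b}\eta$. Then
\[
\dot\eta=F(\eta,\xi):=\big(De^{\xi b}(\eta)\big)^{-1}a(e^{\xi b}\eta),\qquad \eta(0)=x.
\]
For a second control $\tilde u$, with the same initial point, write $\delta\xi=\tilde\xi-\xi$ and $\delta\eta=\tilde\eta-\eta$.

\begin{prp}
For all $u,\tilde u\in\U$,
\begin{align}
|\delta\eta(t)|&\le C\int_0^t|\delta\xi|,\label{strong}\\
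\|\delta\eta\|_\infty+\|\delta\xi\|_\infty^2&\le C\max_t\Big|\int_0^t\delta\xi\Big|.\label{weak}
\end{align}
\end{prp}

\begin{proof}
Write $F(\eta,\tilde\xi)-F(\eta,\xi)=A(t)\,\delta\xi$, where $A$ is uniformly bounded and Lipschitz. Gronwall's lemma gives $|\delta\eta(t)|\le C\max_{\tau\le t}|\int_0^\tau A\,\delta\xi|$. This proves \eqref{strong} and, after an integration by parts, the bound on $\delta\eta$ in \eqref{weak}. Next, $\delta\xi$ is $m$-Lipschitz and vanishes at $0$. If $|\delta\xi(t)|=M$, its integral over $[t-M/m,t]$ has modulus at least $M^2/(2m)$.
\end{proof}

If $y$ is close and $\delta\xi$ is uniformly small, comparison with the point $e^{\delta\xi\,b}y$ gives
\begin{equation}\label{drho}
\rho(\tilde y)=\rho(y)-\kappa\,\delta\xi+O(|\delta\eta|)\quad\text{on }W.
\end{equation}
This lets us prescribe the distance from the boundary. Let $r=\rho(y)-s$ on $W$. A \emph{profile} is a Lipschitz function $\tilde r$ on $W$ which equals $r$ at the endpoints of the windows other than $T$, and satisfies $\alpha(y)-\kappa\dot{\tilde r}\in[0,m]$ a.e. Put $\tilde u=\alpha(y)-\kappa\dot{\tilde r}$ on $W$ and $\tilde u=u$ elsewhere. By \eqref{rho}, $\delta\xi=-\kappa(\tilde r-r)$ on $W$ and $\delta\xi=0$ elsewhere. If $\tilde r-r$ is small, \eqref{drho} and A4 give
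\begin{equation}\label{profile}
\rho(\tilde y)=s+\tilde r+O(|\delta\eta|)\ \text{ on }W,\qquad |J(\tilde u)-J(u)|\le C|\delta\eta(T)|.
\end{equation}

The next estimate is of a classical type, going back to Soner \cite{S86}.

\begin{prp}\label{push}
If $y$ is close and stays in $K_s$, and $\Delta>0$ is small, there is $\tilde u\in\U$ with $\|\delta\xi\|_\infty\le C\Delta$ whose trajectory stays in $K_{s+\Delta}$.
\end{prp}

\begin{proof}
For fixed $L$ and small $\Delta$, the function $\tilde r=\max(r,2\Delta e^{Lt})$ is a profile, and $|\delta\xi(t)|\le2\Delta e^{Lt}$. By \eqref{strong} and \eqref{profile}, $\rho(\tilde y)\ge s+2\Delta e^{Lt}(1-C/L)$ on $W$, with $C$ independent of $L$. Take $L=2C$.
\end{proof}

Running the control of $\bar y$ from $x$ and applying the proposition, we find
\begin{equation}\label{usc}
v_s(x)\le v(x_0)+C(|s|+|x-x_0|).
\end{equation}
The velocity sets are convex, so uniform limits of trajectories are trajectories. In particular the set of optimal trajectories from $x_0$ is compact. Cover it by finitely many open balls of radius $\delta_0(\bar y)/2$ centred at optimal trajectories $\bar y$. The Ascoli--Arzel\`a theorem then gives the following localization.

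\smallskip\noindent
(L) \emph{A trajectory lies in one of these balls if it starts sufficiently near $x_0$, stays sufficiently near $K$, and has cost at most $v(x_0)$ plus a sufficiently small number.}

\smallskip\noindent
We always use the windows of the relevant $\bar y$, and choose constants valid for all of these finitely many trajectories. By \eqref{usc}, (L) applies to the optimal trajectories for $v_s(x)$. Proposition \ref{push} therefore yields
\begin{equation}\label{lip}
0\le v_{s+\Delta}(x)-v_s(x)\le C\Delta.
\end{equation}

\section{The distance of a branch from the boundary}

Let $B(z)=z-\lfloor z\rfloor-\frac12$ and $\mathrm e(z)=e^{2\pi iz}$. We need two classical estimates. The inequalities of Erd\H os--Tur\'an and Koksma \cite[Chapter 2]{KN74} give, for real $z_1,\dots,z_L$ and every integer $Q\ge1$,
\begin{equation}\label{ET}
\Big|\sum_nB(z_n)\Big|\le C\Big(\frac LQ+\sum_{q=1}^Q\frac1q\Big|\sum_n\mathrm e(qz_n)\Big|\Big).
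\end{equation}
Van der Corput's second derivative test \cite[Theorem 2.2]{GK91} applies to a real $C^2$ function $f$ with $|f''|$ comparable to $\lambda>0$ on an interval containing $L\ge1$ integers. It bounds the sum over these integers by
\begin{equation}\label{vdC}
\Big|\sum_n\mathrm e(f(n))\Big|\le C(L\lambda^{1/2}+\lambda^{-1/2}),
\end{equation}
where $C$ depends only on the constants of comparison.

The phases that occur on a tree are not smooth, because they depend on the past controls. The usual lattice point argument, however, tolerates a perturbation of bounded variation.

\begin{lem}\label{saw}
Let $h^{1/k}\le\tau\le1$, and let $I$ be an interval of length at most $C_0\tau$. Let $\phi\in C^2(I)$ satisfy $C_0^{-1}\tau^{k-2}\le|\phi''|\le C_0\tau^{k-2}$, and let the sequence $(\chi_n)_{t_n\in I}$ have total variation at most $C_0\tau$. Then
\[
\Big|\sum_{t_n\in I}B\big(\phi(t_n)/h+\chi_n\big)\Big|\le Ch^{1/k-1}\Big(\tau^{1/2}+(h^{1/k}/\tau)^{1/2}\Big),
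\]
where $C$ depends only on $C_0$ and $k$.
\end{lem}

\begin{proof}
There are $L\le C\tau/h$ terms. Put $\lambda=h\tau^{k-2}$. For a given $q$, split the indices into at most $1+C_0q\tau$ consecutive blocks on which $\chi$ has variation at most $1/q$. On each block the factor $\mathrm e(q\chi_n)$ has variation at most $2\pi$, and it is removed by summation by parts. Thus \eqref{vdC} gives
\[
\Big|\sum_n\mathrm e\big(q\phi(t_n)/h+q\chi_n\big)\Big|\le C\big(L(q\lambda)^{1/2}+(1+q\tau)(q\lambda)^{-1/2}\big).
\]
By \eqref{ET}, the sum in the statement is bounded by a constant times
\[
L/Q+L(Q\lambda)^{1/2}+\lambda^{-1/2}+\tau(Q/\lambda)^{1/2}.
\]
Take $Q=\lceil h^{-1/k}\rceil$. After division by $h^{1/k-1}$, these terms are bounded by constant multiples of
\[
\tau,\qquad \tau^{k/2}h^{(k-3)/(2k)},\qquad (h^{1/k}/\tau)^{k/2-1},\qquad \tau^{1/2}(h^{1/k}/\tau)^{(k-3)/2}.
\]
The result follows because $k\ge3$.
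\end{proof}

\begin{prp}\label{half}
Let $y$ be a close trajectory of a grid control, and let $r$ be either $\rho(y)-s$ or $s-\rho(y)$. Let $I_0$ be a subinterval of a window that contains a grid time, and suppose $r\ge0$ at all grid times in $I_0$. Then for every interval $I\subset I_0$,
\[
\int_I\Big(r-\frac h2\Big)dt\ge-Ch^{1+1/k}.
\]
\end{prp}

\begin{proof}
Put $z_n=r(t_n)/h\ge0$. We have $r\ge-Ch$ on $I_0$, and the integral of $r$ over a cell is $\frac{h^2}2(z_n+z_{n+1})+O(h^3)$. It is therefore enough to prove
\begin{equation}\label{sum}
\sum_{n=p}^q\Big(z_n-\frac12\Big)\ge-Ch^{1/k-1}\qquad\text{whenever }[t_p,t_q]\subset I_0.
\end{equation}
We may suppose that the sum is negative. Then $\int_{t_p}^{t_q}|r|\le Ch$ and some $z_n$ is less than $\frac12$. Since $r$ is Lipschitz, $|r|\le C\sqrt h$ on $[t_p,t_q]$.

\emph{a) Comparison with the sliding motion.}
Let $w=e^{\kappa(\rho(y)-s)b}y$, so that $|w-y|\le C|r|$. The flow of $b$ preserves $b$. Hence, by \eqref{rho}, the terms containing $u$ cancel in $\dot w$, and
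\[
\dot w=X(w)+O(|r|).
\]
Let $\bar w$ be the integral curve of $X$ with $\bar w(t_p)=w(t_p)$. Gronwall's lemma gives $|w-\bar w|\le Ch$ on $[t_p,t_q]$.

We have $\dot r=\pm(\alpha(y)-u)$. With the same sign, let $\phi$ be a primitive of $\pm\alpha(\bar w)$. Since $u$ is an integer on each cell,
\begin{equation}\label{phase}
z_n\equiv\phi(t_n)/h+\chi_n\pmod1,\qquad |\chi_{n+1}-\chi_n|\le Ch(1+z_n).
\end{equation}

\emph{b) Decomposition of the interval.}
As $\phi^{(j+1)}=\pm X^j\alpha(\bar w)$, the derivatives $\phi'',\dots,\phi^{(k+1)}$ are bounded and $\sum_{j=2}^k|\phi^{(j)}|\ge c_0$. So $[t_p,t_q]$ splits into $O(1)$ intervals, on each of which one fixed $|\phi^{(j)}|$, $2\le j\le k$, is bounded away from zero. If $j\ge3$, Rolle's theorem splits such an interval into $O(1)$ intervals where $|\phi''|$ is monotone. On these we have the standard sublevel estimate $|\{|\phi''|\le\lambda\}|\le C\lambda^{1/(j-2)}$ (see \cite{CCW99}).

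Decompose according to the size of $|\phi''|$. For each $\tau=2^{-i}\in[h^{1/k},1]$ we obtain $O(1)$ intervals of length $O(\tau)$ on which $|\phi''|$ is comparable to $\tau^{k-2}$. There remain $O(1)$ intervals of length $O(h^{1/k})$, which contribute at least $-Ch^{1/k-1}$ to \eqref{sum}.

Consider an interval of scale $\tau$. If its contribution to \eqref{sum} is negative, then $\sum z_n\le C\tau/h$ on it, and by \eqref{phase} the variation of $\chi$ there is at most $C\tau$. Moreover $z_n-\frac12\ge B(z_n)$, because $z_n\ge0$. So Lemma \ref{saw} bounds the contribution from below. Summing the two geometric series in $\tau$ proves \eqref{sum}.
\end{proof}

\section{A convergence result}

We first turn the average distance of Proposition \ref{half} into a pointwise one.

\begin{prp}\label{lower}
Let $y$ be a close trajectory from $x$ of a grid control $u$, with $y(t_n)\in K_s$ for all $n$. Then
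\[
v_{s+h/2}(x)\le J(u)+Ch^{1+1/k}.
\]
\end{prp}

\begin{proof}
On a window $[t',t'']$ put $r=\rho(y)-s$ and $w=r-h/2$. We raise $r$ where $w<0$ and compensate by lowering the later excursions. Consider the Skorokhod reflection
\[
S(t)=\max_{t'\le\tau\le t}\int_\tau^t(-w).
\]
Proposition \ref{half} gives $0\le S\le Ch^{1+1/k}$. Also $\dot S=w^--\mathbf 1_{\{S>0\}}w^+$ a.e.

Set $\theta=0$ on $\{w\le0\}$. On each component $E$ of $\{w>0\}$ let $\theta$ be the constant
\[
\int_{E\cap\{S=0\}}w\ \Big/\int_Ew\ \in[0,1],
\]
except that $\theta=1$ on the component containing $t''$, if there is one. On the component containing $t'$ we have $S=0$, so $\theta=1$ there too. Define
\[
\tilde r=h/2+\theta w\ge h/2.
\]
This function is Lipschitz with $\dot{\tilde r}=\theta\dot r$, because $w$ vanishes at the interior endpoints of the components. It is a profile, since
\[
\alpha(y)-\kappa\dot{\tilde r}=\theta u+(1-\theta)\alpha(y)\in[0,m].
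\]

The function $\tilde r-r=w^--(1-\theta)w^+$ equals $\dot S$ a.e. on $\{w\le0\}$, and has the same integral as $\dot S$ on each component not containing $t''$. Thus $\int_{t'}^t(\tilde r-r)$ equals $S(t)$ wherever $w(t)\le0$. It is monotone on each component, and constant on those containing $t'$ or $t''$. It is therefore $O(h^{1+1/k})$ throughout.

Do this on every window. By \eqref{weak}, $\delta\xi$ is uniformly small and $\|\delta\eta\|_\infty\le Ch^{1+1/k}$. By \eqref{profile}, $\tilde y$ stays in $K_{s+h/2-Ch^{1+1/k}}$ and $J(\tilde u)\le J(u)+Ch^{1+1/k}$. We conclude by \eqref{lip}.
\end{proof}

The opposite inequality uses optimality. Let $u$ be optimal for $v_s(x)$, put $r=\rho(y)-s$, and let $Z=\{r=0\}\subset W$ be the contact set. Regard $J$ and $G=(\rho(y)-s)|_W\in C(W)$ as functions of $\xi\in C([0,T])$. Near the optimal $\xi$ they are $C^2$ with uniformly bounded derivatives. A \emph{multiplier} is a finite measure $\mu\ge0$ on $Z$ such that $\mathcal L=J-\int G\,d\mu$ satisfies
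\begin{equation}\label{kkt}
D\mathcal L(\xi)\,\delta\xi\ge0\qquad\text{for all }\tilde u\in\U.
\end{equation}
We write $\|\mu\|$ for its mass.

On boundary arcs, the formula for the density of $\mu$ is classical; see \cite{M77} and \cite[Section 2.5]{ABG16}. We need a version with uniform bounds and no hypothesis on the number of arcs.

\begin{prp}\label{mult}
Multipliers exist. For each of them $\|\mu\|\le C$, and there is a function $\psi$, bounded and Lipschitz with uniform constants, such that $d\mu=|\psi|\mathbf 1_Z\,dt$ and
\begin{equation}\label{DL}
D\mathcal L(\xi)\,\delta\xi=\gamma\,\delta\xi(T)-\int_{[0,T]\setminus Z}\psi\,\delta\xi\,dt,\qquad\gamma=(\nabla g\cdot b)(y(T)).
\end{equation}
Moreover, each component $E_j$ of $\{\psi\ne0\}$ has the following properties:
\begin{enumerate}
\item $\sup_{E_j}|\psi|\le C|E_j|$;
\item $I_j=E_j\cap Z$ is an interval, possibly empty or a point;
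\item $E_j\setminus I_j$ is a union of at most four intervals, on each of which $u=0$ a.e. or $u=m$ a.e.
\end{enumerate}
\end{prp}

\begin{proof}
Proposition \ref{push}, with a fixed small $\Delta$, gives an admissible direction with $G+DG\,\delta\xi\ge\Delta-C\Delta^2\ge\Delta/2$ on $W$. Under this linearized Slater condition, the Karush--Kuhn--Tucker theorem in Banach spaces \cite[Section 3.1]{BS00} gives a multiplier. Inserting the same direction in \eqref{kkt} gives $\|\mu\|\le C$.

Let $\Phi$ be the fundamental matrix of $F_\eta$ along the trajectory. Let $\rho_\eta$ and $g_\eta$ be the $\eta$-gradients of $\rho(e^{\xi b}\eta)$ and $g(e^{\xi b}\eta)$, the latter taken at time $T$. Variation of constants gives
\begin{gather*}
D\mathcal L(\xi)\,\delta\xi=\gamma\,\delta\xi(T)+\int\kappa\,\delta\xi\,d\mu-\int_0^T\psi\,\delta\xi\,dt=\int_0^T\sigma\,(\tilde u-u)\,dt,\\
\psi(t)=\Big(\int_{[t,T]}\rho_\eta\Phi\,d\mu-g_\eta\Phi(T)\Big)\Phi(t)^{-1}F_\xi(\eta(t),\xi(t)),\\
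\sigma(t)=\gamma+\int_{(t,T]}\kappa\,d\mu-\int_t^T\psi.
\end{gather*}
In particular $\psi$ is bounded. By \eqref{kkt}, $u=0$ a.e. on $\{\sigma>0\}$ and $u=m$ a.e. on $\{\sigma<0\}$. Hence, on $W$, we have $\dot r\ge c_0$ where $\kappa\sigma>0$ and $\dot r\le-c_0$ where $\kappa\sigma<0$.

Each $t\in Z$ minimizes $r$, so $\kappa\sigma(t-)\le0\le\kappa\sigma(t)$. For $t<T$ the second inequality uses the right continuity of $\sigma$; for $t=T$ it holds because $\gamma=0$ by A4. But $\kappa\sigma(t-)=\kappa\sigma(t)+\mu(\{t\})$, so all three terms vanish.

Thus $\sigma$ is continuous, vanishes on $Z$, and has the bounded derivative $\psi$ off $Z$. It is therefore Lipschitz, with $\dot\sigma=0$ a.e. on $Z$. From $d\sigma=\psi\,dt-\kappa\,d\mu$ we get $\kappa\,d\mu=\psi\mathbf 1_Z\,dt$. This gives the formula for $\mu$ and \eqref{DL}, and shows that $\psi$ is Lipschitz.

Property (1) holds because either $\psi$ vanishes at an endpoint of $E_j$ or $E_j=[0,T]$. A gap of $Z$ with both endpoints in $E_j\cap Z$ is impossible, since $\sigma$ would be strictly monotone on it and vanish at both ends. This proves (2). Finally, $\sigma$ is strictly monotone on each of the at most two components of $E_j\setminus I_j$, which proves (3).
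\end{proof}

\begin{prp}\label{upper}
Let $u$ be optimal for $v_s(x)$, with a multiplier $\mu$. Let $\tilde s\in\R$, and suppose $\Delta=h+|\tilde s-s|$ is small. There is a grid control $\tilde u$ whose trajectory is close, with $\tilde y(t_n)\in K_{\tilde s}$ for all $n$ and
\[
J(\tilde u)\le v_s(x)+\Big(\tilde s+\frac h2-s\Big)\|\mu\|+C\big(h^{1+1/k}+\Delta^2\big).
\]
\end{prp}

\begin{proof}
It suffices to obtain $\tilde y(t_n)\in K_{\tilde s-Ch^2}$, since $\tilde s$ can then be increased by $Ch^2$. Away from the boundary we use sum-up rounding \cite{SBD12} with a uniformly distributed offset, the standard dithering device. On the contact set we press the branch against the boundary.

\emph{a) Construction.}
For a constant $R$ to be chosen, let
\[
\beta(t)=\min\big(R\Delta,\ c_0\operatorname{dist}(t,\R\setminus Z)\big).
\]
We have $\beta=0$ off $Z$, and $u=\alpha(y)\in[c_0,m-c_0]$ a.e. on $Z$. So $\xi+\kappa\beta$ has slope in $[0,m]$. For $\omega\in[0,1)$ the integers
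\[
M_n=\big\lfloor(\xi+\kappa\beta)(t_n)/h+\omega\big\rfloor
\]
therefore start at $0$ and have increments in $U$.

We define $\tilde\xi(t_n)=hN_n$ recursively. If $t_n\notin W$, let $N_n=M_n$. If $t_n\in W$, let
\begin{gather*}
H_n=N_{n-1}+\alpha(\tilde y(t_{n-1}))+\kappa\,\frac{\rho(\tilde y(t_{n-1}))-\tilde s}h,\\
N_n=\min(M_n,\lfloor H_n\rfloor)\ \text{ if }\kappa=1,\qquad N_n=\max(M_n,\lceil H_n\rceil)\ \text{ if }\kappa=-1.
\end{gather*}
We check by induction that the increments of $N_n$ are in $U$ and that $\delta\xi$ stays small. As long as this is so, \eqref{rho} gives, within a window,
\begin{equation}\label{H}
\rho(\tilde y(t_n))-\tilde s=\kappa h(H_n-N_n)+O(h^2),\qquad H_{n+1}-H_n=\alpha(\tilde y(t_n))+O(h).
\end{equation}
Applying \eqref{drho} at $t_{n-1}$, which is within $h$ of $W$, we also get
\begin{equation}\label{min}
\kappa\,\delta\xi(t_n)=\min\Big\{\beta(t_n)+O(h),\ \ r(t_n)+O\big(\Delta+|\delta\eta(t_{n-1})|\big)\Big\}.
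\end{equation}
The two entries come from $M_n$ and $H_n$ respectively.

Since $\min(\beta,r)=0$, it follows that $|\delta\xi(t_n)|\le C(\Delta+|\delta\eta(t_{n-1})|)$. This also holds for $t_n\notin W$. By \eqref{strong} and the discrete Gronwall lemma,
\begin{equation}\label{near}
|\delta\xi|+|\delta\eta|\le C\Delta,
\end{equation}
with $C$ independent of $R$ and $\omega$. Fix $R$ so large that the first entry of \eqref{min} is the smaller when $r(t_n)\ge R\Delta$, and the second when $\beta(t_n)=R\Delta$.

For small $\Delta$ we then have $N_n=M_n$ near the endpoints of the windows other than $T$. Inside a window, \eqref{H} shows that $N_n$ is the minimum or the maximum of two sequences with increments in $U$. So all increments of $N_n$ are in $U$, and the induction closes. By \eqref{near} and (L), $\tilde y$ is close. By \eqref{H}, $\rho(\tilde y(t_n))\ge\tilde s-Ch^2$ for all $n$, and
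\begin{equation}\label{pressed}
\rho(\tilde y(t_n))\le\tilde s+h+Ch^2\qquad\text{if }\beta(t_n)=R\Delta.
\end{equation}
Taylor's formula for $\mathcal L$, with \eqref{DL} and \eqref{near}, gives
\begin{equation}\label{taylor}
J(\tilde u)=v_s(x)+\int(\rho(\tilde y)-s)\,d\mu+\gamma\,\delta\xi(T)-\sum_j\int_{E_j\setminus I_j}\psi\,\delta\xi\,dt+O(\Delta^2).
\end{equation}

\emph{b) The boundary term.}
Put $w=\rho(\tilde y)-\tilde s-h/2$, which is $O(\Delta)$ on $Z$. Remove a piece of length $R\Delta/c_0$ from each end of $I_j$. Let $I_j'$ be what remains if it contains a grid time, and let $I_j'$ be empty otherwise. Then $|I_j\setminus I_j'|\le C\Delta$ and $\beta=R\Delta$ on $I_j'$.

By \eqref{pressed}, Proposition \ref{half} applies on $I_j'$ to the function $\tilde s+h+Ch^2-\rho(\tilde y)$. It gives $\int_Iw\le Ch^{1+1/k}$ for every interval $I\subset I_j'$. Apply this to the components of $I_j'\cap\{|\psi|>\lambda\}$ and integrate over $\lambda>0$. The integral of the number of components is at most the supremum plus the variation of $|\psi|$ on $I_j'$, hence at most $C|E_j|$. Therefore
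\[
\int_{I_j}w\,|\psi|\,dt\le C|E_j|\,\big(h^{1+1/k}+\Delta^2\big).
\]
Summing over $j$, we obtain for every $\omega$
\[
\int(\rho(\tilde y)-s)\,d\mu\le\Big(\tilde s+\frac h2-s\Big)\|\mu\|+C\big(h^{1+1/k}+\Delta^2\big).
\]

\emph{c) The remaining terms.}
Call $t_n$ \emph{free} if $t_n\notin W$ or $r(t_n)\ge R\Delta$. At a free time $N_n=\lfloor\xi(t_n)/h+\omega\rfloor$ for every $\omega$, so $\int_0^1\delta\xi(t_n)\,d\omega=0$. Either $T$ is free or $\gamma=0$. Hence $\gamma\,\delta\xi(T)$ has mean zero in $\omega$.

Take one of the intervals in Proposition \ref{mult}(3). On its intersection with any window, $r$ is monotone and $|\dot r|\ge c_0$. So, apart from a set of measure $O(\Delta)$ independent of $\omega$, the interval is a union of cells with free endpoints. On such a cell $\delta\xi$ is affine in $t$, and thus has mean zero in $\omega$. It follows that
\[
\Big|\int_0^1\!\!\int_{E_j\setminus I_j}\psi\,\delta\xi\,dt\,d\omega\Big|\le C|E_j|\Delta^2.
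\]
Averaging \eqref{taylor}, we see that the required bound holds for some $\omega$.
\end{proof}

We can now identify the problem solved by the tree.

\begin{teo}\label{main}
Assume A1--A4. There are $c,C>0$ such that, if $|x-x_0|$, $|s|$, $h$ and $\eps/h$ are at most $c$, the value of every $(h,s,\eps)$-tree with root $x$ satisfies
\[
|V-v_{s+h/2}(x)|\le C\big(h^{1+1/k}+\eps/h\big).
\]
In particular, if $s=-h/2$ and $\eps=O(h^{2+1/k})$, then $V=v(x)+O(h^{1+1/k})$.
\end{teo}

\begin{proof}
By Gronwall's lemma, the nodes of a branch lie within $C\eps/h$ of the exact trajectory of its grid control.

Apply Proposition \ref{upper} to an optimal control for $v_{s+h/2}(x)$, with $\tilde s=s+C_1\eps/h$. For $C_1$ large, induction on $n$ shows that the balls of radius $\eps$ met along the branch of $\tilde u$ are contained in $K_s$. So this branch is never cut, and
\[
V\le v_{s+h/2}(x)+C\big(h^{1+1/k}+\eps/h\big).
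\]

Conversely, let $y$ be the exact trajectory of the control of an optimal branch. By the bound just proved, \eqref{usc} and (L), it is close. It satisfies $y(t_n)\in K_{s-C\eps/h}$, and its cost is at most $V+C\eps/h$. Proposition \ref{lower} and \eqref{lip} give the opposite inequality.
\end{proof}

\begin{teo}\label{first}
Assume A1--A4. Among all multipliers of all optimal controls for $v(x_0)$ there is one of least mass $\Lambda$. The values of $(h,0,\eps)$-trees with root $x_0$ and $\eps=o(h^2)$ satisfy
\[
V=v(x_0)+\frac\Lambda2\,h+o(h).
\]
\end{teo}

\begin{proof}
Combine Propositions \ref{upper} and \ref{lower} at $x=x_0$, and let $h\to0$. For every multiplier $\mu$ at level $s$ we get
\begin{equation}\label{semi}
v_{\tilde s}\le v_s+(\tilde s-s)\|\mu\|+C(\tilde s-s)^2.
\end{equation}
Taking $s=0$ shows that $\limsup_{\tilde s\downarrow0}(v_{\tilde s}-v_0)/\tilde s\le\|\mu\|$ for every multiplier at level $0$.

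Let $s_i\downarrow0$ realize the lower limit of the same quotient, with optimal $\xi_i$ and multipliers $\mu_i$. Taking $\tilde s=0$ in \eqref{semi} gives $(v_{s_i}-v_0)/s_i\ge\|\mu_i\|-Cs_i$. Along a subsequence the windows are the same, $\xi_i\to\xi$ uniformly, and $\mu_i\to\mu$ weakly on the compact set $W$. The limit $\xi$ is optimal for $v(x_0)$. Both \eqref{kkt} and the identity $\int G\,d\mu=0$ pass to the limit, so $\mu$ is a multiplier, and $\|\mu_i\|\to\|\mu\|$.

Hence $\mu$ has least mass and $v_s=v_0+\Lambda s+o(s)$ as $s\downarrow0$. Theorem \ref{main} completes the proof.
\end{proof}

\begin{rmk}
If $\mu_\varphi$ is the usual multiplier of the constraint $\varphi\ge0$, then $d\mu=|\nabla\varphi\cdot b|\,d\mu_\varphi$. For $\dot y=f_0+wf_1$ with control spacing $\Delta u$, the leading error is thus
\[
\frac{h\,\Delta u}2\,\min\int|\nabla\varphi\cdot f_1|\,d\mu_\varphi.
\]
The correction $s=-h/2$ requires no knowledge of the multiplier. Its optimal branch may leave $K$ by $O(h)$. The constructions in Propositions \ref{lower} and \ref{push} turn it into a control in $\U$ that respects $K$ and is optimal up to $C(h^{1+1/k}+\eps/h)$.
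\end{rmk}

\begin{rmk}[Euler trees]\label{euler}
For the Euler scheme, or for the tolerance $\eps_{\mathcal T}=h^2$ used in \cite{AFS20}, the term $\eps/h$ is itself of order $h$. The effect of the Euler step can be separated when $\Gamma_T=\emptyset$ and either $m=1$ or $(Db)b\equiv0$. With $f_u=a+ub$, the fields $f_u-\frac h2(Df_u)f_u$ are then affine in $u\in U$, and their flows agree with the Euler step up to $O(h^3)$. Treat the coefficient $h$ as a constant state variable. The extended system satisfies A1--A4 at $(x_0,0)$, so Theorem \ref{main} applies with root $(x,h)$ and $\eps=\eps_{\mathcal T}+Ch^3$. Here $K_s$ and $v_s$ refer to the modified fields.
\end{rmk}

\section{Explicit tests}

In all three tests the dynamics and the cost are
\[
\dot y_1=1,\qquad \dot y_2=u\in[-2,2],\qquad J(u)=-\int_0^Ty_2\,dt.
\]
The discrete controls are $-2,\dots,2$, which is the case $m=4$ after a translation, and $\eps=0$. The active part of the constraint is $x_2\le\Xi(x_1)$, with $|\Xi'|<2$ on the range of $y_1$. The boundary control is $\Xi'$, and the root $x$ lies in $h\mathbb Z^2$.

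The optimal trajectory and the optimal branch are the pointwise highest ones:
\[
y_2=\min\big(x_2+2t,\ \Xi(y_1)-s\big),\qquad y_2(t_n)=\min\Big(x_2+2t_n,\ h\Big\lfloor\frac{\Xi(y_1(t_n))-s}h\Big\rfloor\Big).
\]
Let $t_*$ be the time at which the former reaches the boundary when $s=0$. For $|s|\le h$ the trapezoidal rule gives
\begin{equation}\label{exact}
V-v_{s+h/2}(x)=h^2\sum_{t_*\le t_n\le T}B\Big(\frac{\Xi(y_1(t_n))-s}h\Big)+O(h^2).
\end{equation}

\subsection{Test 1: Sharpness of the exponent}
Let $x=0$, $T=2\ell$ and $\Xi(t)=\ell+(2\ell-t)^k$, with $\ell>0$ small. Assumptions A1--A4 hold, after truncating the data far from the reachable set. Take $s=0$ with $\overline N$ even, or $s=-h/2$ with $\overline N$ odd. Then $(\ell-s)/h$ is an integer, and the sum in \eqref{exact} is
\[
\sum_{0\le nh\le T-t_*}B\big((nh^{1-1/k})^k\big).
\]
Choose $R\ge1$ with $R^k$ an integer. The terms with $nh\le Rh^{1/k}$ form a Riemann sum, equal to $h^{1/k-1}\big(\int_0^RB(t^k)\,dt+o(1)\big)$. On each unit interval $B$ is increasing with mean zero, while $z^{1/k-1}$ is decreasing. Hence
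\[
\int_0^RB(t^k)\,dt=\frac1k\int_0^{R^k}B(z)z^{1/k-1}dz\le\int_0^1\Big(t^k-\frac12\Big)dt\le-\frac14.
\]
By Lemma \ref{saw}, applied on dyadic intervals with $\chi=0$, the sum of the other terms has modulus at most $C_kh^{1/k-1}(\ell^{1/2}+R^{-1/2})$. Fix $R$ large and $\ell$ small. Then for all large $\overline N$ of the stated parity,
\[
V-v_{s+h/2}(0)\le-\tfrac18\,h^{1+1/k}.
\]
So the exponent in Theorem \ref{main} is sharp for every $k\ge3$, even for polynomial data.

Now add the final cost $-y_2(T)$. The optimal paths do not change, but \eqref{exact} acquires the term $hB(0)=-h/2$. Thus A4 cannot be dropped.

\subsection{Test 2: A circular constraint}
Let $K=\{x_1^2+x_2^2\le2\}$, $x=(-\frac54,\frac12)$, $T=\frac94$ and $s=0$, and let $n_0=1/h$ be a multiple of $4$. The boundary arc runs from $(-1,1)$ to $(1,1)$, so $v_{h/2}(x)=v(x)+h+O(h^2)$.

Put $R=\sqrt2/h$, and let $P(R)$ be the number of integer points in the closed disc of radius $R$ about the origin, minus $\pi R^2$. We count the inscribed square and the four caps, and apply the trapezoidal rule to the caps:
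\begin{align*}
P(R)&=(2n_0+1)^2+4\sum_{|n|\le n_0}\Big(\big\lfloor\sqrt{R^2-n^2}\big\rfloor-n_0\Big)-\pi R^2\\
&=-4\sum_{|n|\le n_0}B\big(\sqrt{R^2-n^2}\big)+O(1).
\end{align*}
By \eqref{exact},
\[
V=v(x)+h-\frac{h^2}4\,P\Big(\frac{\sqrt2}h\Big)+O(h^2).
\]
Here Theorem \ref{main} with $k=3$ amounts to Sierpi\'nski's classical bound $P(R)=O(R^{2/3})$. Better exponents are known for the circle \cite{GK91}, and we do not claim that $4/3$ is optimal when $X\alpha$ never vanishes. Finding the exact order of the remainder in this test is the Gauss circle problem for these radii.

\subsection{Test 3: A flat boundary}
Let $\Xi\equiv1$, $x=0$, $T=2$ and $s=0$. All assumptions except A3 hold. We have $v_{h/2}(0)=v(0)+\frac34h+O(h^2)$, and \eqref{exact} gives
\[
V-v(0)=\tfrac32\,h\,\big(B(\overline N/2)+\tfrac12\big)+O(h^2).
\]
The quotient $(V-v(0))/h$ tends to $0$ along even $\overline N$ and to $\frac34$ along odd $\overline N$. Without A3, therefore, a first order term need not exist.

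\section{Conclusions}

Under A1--A4, cutting the branches of a tree with equally spaced scalar controls acts on the value as an inward shift of the boundary by half a step along the control field. When integration and pruning are sufficiently accurate, this shift accounts for the whole first order error. Undoing it changes only the test that decides which nodes are kept, and gives the sharp order $1+1/k$.

The results do not cover several inputs, unequally spaced controls, contact at corners, or constraints of higher order. Our argument uses that the admissible normal displacements in one step are equally spaced, and that there is a single active normal direction. It remains to determine what replaces the constant $1/2$ when these properties fail.

\begin{thebibliography}{99}

\bibitem{AFS19} A. Alla, M. Falcone, L. Saluzzi, \emph{An efficient DP algorithm on a tree-structure for finite horizon optimal control problems}, SIAM J. Sci. Comput. 41 (2019), A2384--A2406.

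\bibitem{AFSho} A. Alla, M. Falcone, L. Saluzzi, \emph{High-order approximation of the finite horizon control problem via a tree structure algorithm}, IFAC-PapersOnLine 52(2) (2019), 19--24.

\bibitem{AFS20} A. Alla, M. Falcone, L. Saluzzi, \emph{A tree structure algorithm for optimal control problems with state constraints}, arXiv:2009.12384 (2020).

\bibitem{AM26} A. Alla, F. Mayer, \emph{Linear error bounds for HJB equations in finite horizon control problems}, arXiv:2602.15215 (2026).

\bibitem{ABG16} M. S. Aronna, J. F. Bonnans, B. S. Goh, \emph{Second order analysis of control-affine problems with scalar state constraint}, Math. Program. 160 (2016), 115--147.

\bibitem{BCL07} R. Baier, I. A. Chahma, F. Lempio, \emph{Stability and convergence of Euler's method for state-constrained differential inclusions}, SIAM J. Optim. 18 (2007), 1004--1026.

\bibitem{BF17} J. F. Bonnans, A. Festa, \emph{Error estimates for the Euler discretization of an optimal control problem with first-order state constraints}, SIAM J. Numer. Anal. 55 (2017), 445--471.

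\bibitem{BS00} J. F. Bonnans, A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{BGK97} M. Broadie, P. Glasserman, S. Kou, \emph{A continuity correction for discrete barrier options}, Math. Finance 7 (1997), 325--349.

\bibitem{CCW99} A. Carbery, M. Christ, J. Wright, \emph{Multidimensional van der Corput and sublevel set estimates}, J. Amer. Math. Soc. 12 (1999), 981--1015.

\bibitem{DH26} S. A. Deshpande, J. P. How, \emph{Dispersive forward tree search for optimal control: coverage, complexity, and computation}, arXiv:2608.26314 (2026).

\bibitem{DH01} A. L. Dontchev, W. W. Hager, \emph{The Euler approximation in state constrained optimal control}, Math. Comp. 70 (2001), 173--203.

\bibitem{GM10} E. Gobet, S. Menozzi, \emph{Stopped diffusion processes: boundary corrections and overshoot}, Stochastic Process. Appl. 120 (2010), 130--162.

\bibitem{G66} B. S. Goh, \emph{The second variation for the singular Bolza problem}, SIAM J. Control 4 (1966), 309--325.

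\bibitem{GK91} S. W. Graham, G. Kolesnik, \emph{Van der Corput's Method of Exponential Sums}, Cambridge University Press, 1991.

\bibitem{KN74} L. Kuipers, H. Niederreiter, \emph{Uniform Distribution of Sequences}, Wiley, 1974.

\bibitem{M77} H. Maurer, \emph{On optimal control problems with bounded state variables and control appearing linearly}, SIAM J. Control Optim. 15 (1977), 345--362.

\bibitem{SBD12} S. Sager, H. G. Bock, M. Diehl, \emph{The integer approximation error in mixed-integer optimal control}, Math. Program. 133 (2012), 1--23.

\bibitem{SAF22} L. Saluzzi, A. Alla, M. Falcone, \emph{Error estimates for a tree structure algorithm solving finite horizon control problems}, ESAIM Control Optim. Calc. Var. 28 (2022), Paper 69.

\bibitem{S86} H. M. Soner, \emph{Optimal control with state-space constraint I}, SIAM J. Control Optim. 24 (1986), 552--561.

\end{thebibliography}

\end{document}
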